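\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Self-organizing Platoons with Local Communication: Length-independent String Stability and the Sharp Rate for Nearest-neighbor Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies the self-organizing cruise control of Liu et al., in which heterogeneous linear vehicles run consensus on their engine constants and control gains. Its spacing errors are known to vanish for a platoon of fixed length, a fixed graph and zero leader input. We prove string stability and convergence with constants independent of the number $M$ of vehicles, throughout the consensus transient and for every bounded leader input. We assume bounded parameters with a stability margin that consensus preserves, and undirected links of bounded range, possibly switching, that regularly connect consecutive vehicles in a bounded number of hops. For fixed nearest-neighbor links and large $t$ and $M$, the worst-case spacing error at time $t$ has exact order $t^{-3/4}e^{-\Theta(t/M^2)}$. Connectivity and individual stability alone are not enough: they allow transients of size $e^{cM}$, and of size $e^{cM^2}$ with unequal consensus gains.
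\end{abstract}

\begin{IEEEkeywords}
Heterogeneous platoons, self-organization, string stability, switching networks.
\end{IEEEkeywords}

\section{Introduction}

In a platoon with cooperative adaptive cruise control (CACC), each vehicle regulates its gap using its own sensors and a signal transmitted by its predecessor. The basic requirement is string stability: the response to initial errors and leader maneuvers must obey a bound that does not depend on the number of vehicles. The standard protocol meets this requirement when all vehicles are identical \cite{ploeg}.

Heterogeneity has been handled in several ways. \emph{Decoupling controllers} use the acceleration of the predecessor and make the spacing error independent of its motion \cite{lefeber,wijnbergen}. \emph{Adaptive controllers} steer each vehicle to a reference model chosen by the designer \cite{harfouch}. Recent versions ensure collision avoidance \cite{pandey} or identify the engine constants \cite{wen}, and attain string stability asymptotically. \emph{Self-organization}, proposed by Liu, Mair, Yang, Baldi, Frasca and Althoff \cite{liu} following \cite{baldi}, keeps the standard protocol and lets the vehicles agree on a group model by consensus. The group model then supports designs against acceleration limits and communication failures.

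The main result \cite[Theorem 1]{liu} states that self-organization drives the spacing errors to zero. It is proved for a fixed connected graph and zero leader input, by an induction over the vehicles that does not control the dependence on their number $M$. String stability is obtained for the limiting homogeneous model \cite[Remark 2]{liu}. However, nearest-neighbor consensus needs a time of order $M^2$, whereas a disturbance crosses the platoon in a time of order $M$. A long platoon is therefore still heterogeneous when the disturbance reaches its tail. Cascade criteria such as \cite{besselink} do not settle the matter, since they require a gain below one between vehicles and here the gain at zero frequency is one. We know of no earlier length-independent bound for this closed loop. The contributions are:
\begin{itemize}
\item[a)] We prove that the unmodified controller of \cite{liu} is $L_p$ string stable for all $1\le p\le\infty$, and that its spacing errors converge to zero uniformly in $M$ for every bounded leader input. The consensus links may switch. We require a uniform stability margin that consensus preserves, and undirected, locally connected links of bounded range (Assumptions \ref{as:veh}--\ref{as:graph}).
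\item[b)] For fixed nearest-neighbor links, we show that the worst-case spacing error has order $t^{-3/4}e^{-\Theta(t/M^2)}$ for large $t$ and $M$.
\item[c)] We show that the hypotheses of \cite[Theorem 1]{liu} do not imply string stability. The transient can reach $e^{cM}$ on a connected graph of range two, and $e^{cM^2}$ when two of the consensus gains differ.
\item[d)] We add a feedforward term that brings the decoupling property of \cite{lefeber,wijnbergen} to the self-organizing protocol. With the same stability margin, convergence becomes exponential uniformly in $M$, also on fixed directed or disconnected graphs of bounded degree.
\end{itemize}

The main proof rests on two facts. Neighbors agree long before the whole platoon does. Moreover, their disagreement acts on the spacing error only through the jerk, and the effect of a spacing error on the jerk $n$ vehicles downstream is of order $n^{-3/2}$, which is summable.

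Sec.~\ref{sec:model} describes the system. Sec.~\ref{sec:main} proves the main theorem. Sec.~\ref{sec:limits} gives the lower bounds and the modified design, and Sec.~\ref{sec:concl} concludes.

\section{CACC system structure and problem formulation}\label{sec:model}

Vehicle $1$ is the leader and $S_M=\{2,\dots,M\}$ is the set of followers. Position, velocity and acceleration obey
\[
\dot q_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i=-a_i+u_i+u_{hm_i},
\]
where $\tau_i$ is the engine constant, $u_i$ the baseline input and $u_{hm_i}$ the homogenizing input. With time headway $h>0$, the spacing error is $e_i=q_{i-1}-q_i-hv_i$ and the relative velocity is $\nu_i=v_{i-1}-v_i$. Each vehicle comes with its own gains $K_{p_i},K_{d_i}$.

\subsection{Baseline and homogenizing inputs}

We recall the design of \cite{liu}. Vehicle $i$ keeps three variables $\bar\tau_i$, $\bar K_{p\tau_i}$, $\bar K_{d_i}$, initialized at $\tau_i$, $K_{p_i}\tau_i$, $K_{d_i}$. Each of the three vectors follows the consensus dynamics
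\begin{equation}\label{eq:cons}
\dot y_k=\mu\sum_{l\ne k} w_{kl}(t)(y_l-y_k),
\end{equation}
with positive gain $\mu=\mu_\tau,\mu_p,\mu_d$, respectively. The weights $w_{kl}\ge0$ are measurable; in \cite{liu} they are constant and equal to $0$ or $1$. The \emph{path graph} has $w_{kl}=1$ for $|k-l|=1$ and $w_{kl}=0$ otherwise.

The vehicle applies $u_{hm_i}=(1-\tau_i/\bar\tau_i)(a_i-u_i)$ and uses the gains $\bar K_{p_i}=\bar K_{p\tau_i}/\bar\tau_i$ and $\bar K_{d_i}$. The closed loop is
\begin{equation}\label{eq:loop}
\begin{aligned}
\bar\tau_1\dot a_1&=u_1-a_1, & h\dot u_1&=-u_1+u_r,\\
\dot e_i&=\nu_i-ha_i, & \dot\nu_i&=a_{i-1}-a_i,\\
\bar\tau_i\dot a_i&=u_i-a_i,\qquad & h\dot u_i&=-u_i+\bar K_{p_i}e_i+\bar K_{d_i}\dot e_i+u_{i-1}+d_i,\quad i\in S_M.
\end{aligned}
\end{equation}
Here $u_r$ is the leader input. The term $d_i$, absent in \cite{liu}, represents errors in the measured and received signals of the baseline law, and is zero unless stated otherwise. Switching concerns only the links in \eqref{eq:cons}: the signal $u_{i-1}$ is always received. The states are $x_1=(a_1,u_1)$ and $x_i=(e_i,\nu_i,a_i,u_i)$.

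\subsection{Spacing error dynamics}

Put $\delta_i=\bar\tau_i-\bar\tau_{i-1}$ and $\cP_iE=\bar\tau_i\dddot E+\ddot E+\bar K_{d_i}\dot E+\bar K_{p_i}E$.

\begin{proposition}\label{prop:err}
For $i\in S_M$, the solutions of \eqref{eq:loop} satisfy, almost everywhere,
\begin{align}
h\dot a_i+a_i&=a_{i-1}-\ddot e_i,\label{eq:a}\\
\cP_ie_i&=\delta_i\dot a_{i-1}+h\dot{\bar\tau}_i\dot a_i-d_i.\label{eq:e}
\end{align}
\end{proposition}
\begin{proof}
Differentiating $\dot e_i=\nu_i-ha_i$ gives \eqref{eq:a}. From $u_i=a_i+\bar\tau_i\dot a_i$, \eqref{eq:a} and its derivative,
\[
h\dot u_i+u_i=a_{i-1}-\ddot e_i+\bar\tau_i(\dot a_{i-1}-\dddot e_i)+h\dot{\bar\tau}_i\dot a_i.
\]
Compare with the last equation of \eqref{eq:loop}, where $u_{i-1}=a_{i-1}+\bar\tau_{i-1}\dot a_{i-1}$.
\end{proof}

\subsection{Problem formulation}

\begin{assumption}[Individual stability]\label{as:veh}
For some $\Lambda>1$ and all $i$, the numbers $\tau_i$, $K_{p_i}\tau_i$ and $K_{d_i}-K_{p_i}\tau_i$ lie in $[1/\Lambda,\Lambda]$.
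\end{assumption}

\begin{assumption}[Preserved margin]\label{as:gain}
Either $\mu_p=\mu_d$, or $\min_iK_{d_i}-\max_iK_{p_i}\tau_i\ge1/\Lambda$.
\end{assumption}

\begin{assumption}[Local connectivity]\label{as:graph}
We have $w_{kl}=w_{lk}\in[0,1]$, and there are $R\ge1$ and $T,\eta>0$ with the following properties. First, $w_{kl}=0$ for $|k-l|>R$. Second, for all $t\ge0$ and $i\in S_M$, vehicles $i-1$ and $i$ are joined by a path of at most $R$ links, each with $\int_t^{t+T}w_{kl}\ge\eta$.
\end{assumption}

Assumption \ref{as:veh} is the Routh--Hurwitz condition of \cite{liu} with a uniform margin. The heterogeneity need not be small, since $\Lambda$ is arbitrary. The vehicles of \cite[Table I]{liu} satisfy the second alternative of Assumption \ref{as:gain}. Assumption \ref{as:graph} allows a graph that is disconnected at every instant.

Solutions of \eqref{eq:cons} stay in the range of their initial values. If $\mu_p=\mu_d$, then $\bar K_d-\bar K_{p\tau}$ is itself a solution. Hence Assumptions \ref{as:veh} and \ref{as:gain} give
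\begin{equation}\label{eq:box}
\theta_i(t):=(\bar\tau_i,\ \bar K_{p\tau_i},\ \bar K_{d_i}-\bar K_{p\tau_i})(t)\in[1/(2\Lambda),2\Lambda]^3 .
\end{equation}

\underline{\emph{Length-independent Self-organization Problem}}: Bound the states and the decay of the spacing errors, for all $t\ge0$, with constants that depend only on the \emph{data} $h,\Lambda,\mu_\tau,\mu_p,\mu_d,R,T,\eta$.

Below, $C$ and $c$ denote positive constants of this kind, which may change from line to line. For signals, $\|\cdot\|_p$ is the norm of $L_p[0,\infty)$. We write $[E]=|E|+|\dot E|+|\ddot E|$, $\osc y=\max_k y_k-\min_k y_k$ and $(\nabla y)_k=y_k-y_{k-1}$, with $(\nabla y)_1=0$ for $y\in\mathbb R^M$.

\section{Group behavior uniformly in the platoon length}\label{sec:main}

We first collect estimates for the vehicle dynamics and for consensus, and then combine them.

\subsection{Preliminaries on vehicle dynamics}

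Let $\Gamma$ be the filter $1/(1+hs)$ with zero initial state. Let $\Pi_n(s)=e^{-s}s^n/n!$ for $n\ge0$ and $\Pi_n=0$ for $n<0$. The impulse response of $\Gamma^n$ is $g_n(s)=\Pi_{n-1}(s/h)/h$. The next bounds are of a type familiar from the stability theory of difference schemes \cite{thomee}.

\begin{lemma}[Smoothing]\label{lem:ker}
For $0\le m\le3$, with derivatives taken on $s>0$,
\begin{equation}\label{eq:ker}
\sum_n|(\nabla^m\Pi(s))_n|\le \frac{C}{(1+s)^{m/2}},\qquad
\sum_{n\ge1}|g_n^{(m)}(s)|\le \frac{C}{(1+s)^{m/2}},\qquad
\int_0^\infty|g_n^{(m)}|\le \frac{C}{n^{m/2}}.
\end{equation}
If $E^{(r)}(0)=0$ for all $r<m$, then
\begin{equation}\label{eq:parts}
|\Gamma^nE^{(m)}|\le|g_n^{(m)}|*|E|+C\,\mathbf 1_{n\le m}\sum_{r<m}|E^{(r)}|.
\end{equation}
\end{lemma}
\begin{proof}
The case $m=0$ is immediate. The sequence $\Pi(s)$ is unimodal, so its total variation is $2\max_n\Pi_n(s)\le C(1+s)^{-1/2}$ by Stirling's formula. Since $\Pi(s)$ is the $m$-fold convolution of $\Pi(s/m)$, Young's inequality gives the first bound. The second follows from $\partial_s\Pi=-\nabla\Pi$.

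Likewise $g_n$, extended by zero, has total variation $2\max g_n\le Cn^{-1/2}$. For $n\ge m$ it is a convolution of $m$ such kernels of index at least $\lfloor n/m\rfloor$. This gives the third bound, the finitely many other cases being trivial. Finally, \eqref{eq:parts} is integration by parts, with $g_n^{(r)}(0)=0$ for $r<n-1$.
\end{proof}

The next lemma is the classical argument for slowly varying systems \cite{desoer}.

\begin{lemma}[Slow variation]\label{lem:slow}
There are $\epsilon_0,\gamma,C>0$, depending only on $\Lambda$, with the following property. If \eqref{eq:box} and $|\dot\theta_i|\le\epsilon_0$ hold for $t\ge t_0$, then every $E$ with locally absolutely continuous $\ddot E$ satisfies
\begin{equation}\label{eq:slow}
[E](t)\le Ce^{-\gamma(t-t_0)}[E](t_0)+C\int_{t_0}^te^{-\gamma(t-s)}|\cP_iE(s)|\,ds,\qquad t\ge t_0.
\end{equation}
\end{lemma}
\begin{proof}
The companion matrix $F(\theta)$ of $\cP_i$ is Hurwitz on the compact box \eqref{eq:box}. The solution of $F^TX+XF=-I$ is therefore positive definite and smooth in $\theta$ on this box. For $z=(E,\dot E,\ddot E)$ and $V=z^TX(\theta_i)z$ we get $\dot V\le-(1-C\epsilon_0)|z|^2+C|z||\cP_iE|$. Take $C\epsilon_0\le1/2$ and integrate the resulting inequality for $\sqrt V$.
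\end{proof}

\subsection{Preliminaries on consensus dynamics}

Agreement between neighbors is a H\"older estimate for a discrete heat equation. Such estimates are known for positive time-dependent weights \cite{andres}. Our links may vanish, so we give a proof. It uses Nash's inequality \cite{nash}, Moser's logarithmic estimate \cite{moser}, and time-averaged energies as in \cite{mourrat,biskup}.

\begin{proposition}[Local agreement]\label{prop:cons}
Under Assumption \ref{as:graph} there is $\alpha\in(0,1/2]$, depending only on the data, such that the solutions of \eqref{eq:cons} satisfy
\begin{equation}\label{eq:local}
|(\nabla y(t))_k|+|\dot y_k(t)|\le C\,b_k(t)\,e^{-ct/M^2}\osc y(0)
\end{equation}
with $b_k(t)=(1+t)^{-\alpha}$. On the path graph, \eqref{eq:local} holds with $b_k(t)=\min\{(1+t)^{-1/2},\,k/(1+t)\}$.
\end{proposition}

\begin{proof}
Rescale time so that $\mu=1$. The transition matrix $P(t,s)$ of \eqref{eq:cons} is doubly stochastic. For a set $I$ of vehicles, let $I^+$ be the set of vehicles within distance $R^2$ of $I$. Every absolutely continuous $f(\cdot)\in\mathbb R^M$ satisfies
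\begin{equation}\label{eq:avg}
\sum_{i\in I}(\nabla f(s))_i^2\le C\sum_{k\in I^+}\Big[\sum_l\int_s^{s+T}w_{kl}(f_k-f_l)^2+\Big(\int_s^{s+T}|\dot f_k|\Big)^2\Big].
\end{equation}
Indeed, for $r\in[s,s+T]$ we have $|f_k(s)-f_l(s)|\le|f_k(r)-f_l(r)|+\int_s^{s+T}(|\dot f_k|+|\dot f_l|)$. Square this, average it against $w_{kl}(r)\,dr$, and sum along the paths of Assumption \ref{as:graph}. Each link lies on at most $2R^2+1$ of them.

\emph{Step 1: spreading.} We claim that
\begin{equation}\label{eq:moment}
\sum_l|l-k|\,P_{kl}(t,t-r)\le C_0\sqrt{1+r},\qquad 0\le r\le t.
\end{equation}
Put $n=\sqrt{1+r}$. We may assume $n<M$. The $k$th row $z(s)$ of $P(t,t-s)$ solves \eqref{eq:cons} with time-reversed weights. Thus $V=|z|^2$ satisfies $\dot V=-\sum_{l,m}w_{lm}(z_l-z_m)^2$ and $|\dot z|^2\le-2R\dot V$. By \eqref{eq:avg}, $|\nabla z(s)|^2\le C(V(s)-V(s+T))$ for $s+T\le t$. Since $z$ is a probability vector,
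\[
V^2\le\max_lz_l^2\le M^{-2}+2V^{1/2}|\nabla z|.
\]
So $V(s+T)\le V(s)-cV(s)^3$ whenever $V(s)\ge2/M$, and then $V^{-2}$ gains at least $2c$ over that period. As $V$ is nonincreasing and $n<M$, we obtain $V(s)\le C(1+s)^{-1/2}$ for $s\le r$.

Let $\phi_l=e^{|l-k|/n}-1$ and $W=\sum_l\phi_l^2z_l^2$. On every link, $(\phi_l-\phi_m)^2\le Cn^{-2}(1+\phi_l)(1+\phi_m)$. Hence
\[
\dot W=\sum_{l,m}w_{lm}\big[z_lz_m(\phi_l-\phi_m)^2-(\phi_lz_l-\phi_mz_m)^2\big]\le Cn^{-2}(W+V).
\]
Since $W(0)=0$, Gronwall's inequality gives $W(r)\le C/n$. Now \eqref{eq:moment} follows from the Cauchy--Schwarz inequality and $\sum_{l\ne k}(l-k)^2/\phi_l^2\le Cn^3$.

\emph{Step 2: overlap.} We claim that there are $\kappa>0$ and an integer $n_0\ge R$, depending only on the data, such that for $n\ge n_0$ and $|k-l|\le n$,
\begin{equation}\label{eq:overlap}
y(t)\in[0,1]^M\quad\Longrightarrow\quad|y_k(t+n^2)-y_l(t+n^2)|\le1-\kappa/2.
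\end{equation}
Fix $\sigma\in(0,1)$ with $C_0\sqrt{2\sigma}\le1/2$. Let $J=[t+(1-\sigma)n^2,t+n^2]$ and $I=\{m:|m-k|\le2n\}$. For large $n$ and all $s\in J$, \eqref{eq:moment} and Markov's inequality show that rows $k$ and $l$ of $P(t+n^2,s)$ each give mass at least $1/2$ to $I$.

Let $\kappa<1/4$, $\ell=\log(1/\kappa)$ and $f_m=\log(y_m+\kappa)$, so that $|f_m|\le\ell$. The constants $C,c$ in this step do not depend on $\kappa$. We have $\dot f_m=\sum_jw_{mj}(e^{f_j-f_m}-1)$. With $\psi_m=|m-k|/n$, symmetry gives
\[
\frac{d}{ds}\sum_me^{-2\psi_m}f_m=\sum_{m,j}w_{mj}e^{-\psi_m-\psi_j}\big[\cosh(f_j-f_m+\psi_j-\psi_m)-\cosh(\psi_j-\psi_m)\big].
\]
Put $Q(x)=\cosh x-1=2\sinh^2(x/2)$. The addition formula for $\sinh$ gives $Q(x)\le C(Q(x+b)+b^2)$ for $|b|\le1$. So the bracket is at least $cQ(f_j-f_m)-Cn^{-2}$ on every link. The weights $e^{-\psi_m-\psi_j}$ sum to at most $Cn$ over all links, and are bounded below on the links meeting $I^+$. Integration over $J$ yields
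\[
\int_J\sum_{m\in I^+}\sum_jw_{mj}Q(f_j-f_m)\le Cn\ell.
\]
Hence, for some window $[s,s+T]\subset J$, the numbers $D_m=\int_s^{s+T}\sum_jw_{mj}Q(f_j-f_m)$ satisfy $\sum_{m\in I^+}D_m\le C\ell/n$. This is at most $1$ once $n$ is large in terms of $\kappa$.

Since $|e^x-1|\le\sqrt{2Q(x)}+2Q(x)$, we get $\int_s^{s+T}|\dot f_m|\le C\sqrt{D_m}$ for $m\in I^+$. Together with $x^2\le2Q(x)$, \eqref{eq:avg} gives $\sum_{i\in I}(\nabla f(s))_i^2\le C\ell/n$. So the oscillation of $f(s)$ on $I$ is at most $C_1\sqrt\ell$.

Fix $\kappa$ so that $C_1\sqrt\ell<\ell-\log4$. Then $y(s)$ cannot take on $I$ both a value at most $\kappa$ and a value at least $1/2$. Consequently $y_k(t+n^2)$ and $y_l(t+n^2)$ are both at least $\kappa/2$ or both at most $3/4$. This proves \eqref{eq:overlap}.

\emph{Step 3: iteration.} For integers $n$, let $\Omega(n,t)=\max_{|k-l|\le n}|y_k(t)-y_l(t)|$. By \eqref{eq:overlap}, rows $k,l$ of $P(t+n^2,t)$ have total variation distance at most $1-\kappa/2$. They are therefore the laws of random indices $X,Y$ with $\Pr(X\ne Y)\le1-\kappa/2$, and $\mathbb E|X-Y|\le Cn$ by \eqref{eq:moment}. For any integer $N\ge2$,
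\[
|y_X(t)-y_Y(t)|\le\Big(\mathbf 1_{X\ne Y}+\frac{|X-Y|}{Nn}\Big)\Omega(Nn,t).
\]
Taking expectations with a large fixed $N$ gives $\Omega(n,t+n^2)\le(1-\kappa/4)\,\Omega(Nn,t)$. By iteration, $\Omega(n_0,t)\le(1-\kappa/4)^m\osc y(0)$ for $t\ge n_0^2N^{2m}$. That is, $\Omega(n_0,t)\le C(1+t)^{-\alpha}\osc y(0)$ for some $\alpha\in(0,1/2]$.

Also, \eqref{eq:overlap} with $n=\max\{n_0,M\}$ gives $\osc y(t)\le Ce^{-ct/M^2}\osc y(0)$. Use this on $[0,t/2]$ and the previous bound on $[t/2,t]$. Since $|\dot y_k|\le2R\,\Omega(n_0,t)$, we obtain \eqref{eq:local}.

\emph{Step 4: the path graph.} Extend $y$ to $\mathbb Z$ by $y_{1-k}=y_k=y_{k+2M}$. Then $y(t)$ is the convolution of $y(0)$ with $\Pi(t)$ and with the reflection of $\Pi(t)$. By \eqref{eq:ker}, its first and second differences are at most $C(1+t)^{-1/2}\osc y(0)$ and $C(1+t)^{-1}\osc y(0)$. The derivative $\dot y_k$ is a second difference, and $(\nabla y)_k$ is a sum of $k-1$ of them because $(\nabla y)_1=0$. The exponential factor follows as in Step 3.
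\end{proof}

\subsection{Stability and string stability analysis}

We can now solve the problem of Sec.~\ref{sec:model}. Put $\rho_i(t)=i^{-1/2}+(1+t)^{-1/2}$.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:cons}--\eqref{eq:loop} under Assumptions \ref{as:veh}--\ref{as:graph}. There are $C,c,\alpha>0$, depending only on the data and not on $M$, such that the following hold.
\begin{itemize}
\item[(i)] Let $B=\max_i|x_i(0)|+\|u_r\|_\infty<\infty$. For all $i\in S_M$ and $t\ge0$,
\[
|x_i(t)|\le CB,\qquad |e_i(t)|\le CB\,\rho_i(t)\,(1+t)^{-\alpha}e^{-ct/M^2}.
\]
\item[(ii)] On the path graph, $\max_i|e_i(t)|\le CB\,(1+t)^{-3/4}e^{-ct/M^2}$.
\item[(iii)] For zero initial state, $1\le p\le\infty$ and $i\in S_M$,
\[
\|x_i\|_p\le C\|u_r\|_p,\qquad \|e_i\|_p+\|\dot a_i\|_p\le C\,i^{-1/2}\|u_r\|_p.
\]
\item[(iv)] Bounded errors $d_2,\dots,d_M$ change each $e_i(t)$ by at most $C\max_k\|d_k\|_\infty$.
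\end{itemize}
\end{theorem}

\begin{proof}
We remove an initial interval whose length does not depend on $M$, and then close a small-gain loop between the spacing errors and the jerks of the whole platoon.

\emph{Step 1: removing the initial interval.} Let $\epsilon\le\epsilon_0$, to be fixed below. By Proposition \ref{prop:cons} there is $t_0$, depending only on $\epsilon$ and the data, such that $|\delta_i|,|\dot\theta_i|\le\epsilon$ for all $i$ and $t\ge t_0$. Let $\chi$ be a translate of a fixed smooth function, with $\chi=0$ on $[0,t_0]$ and $\chi=1$ on $[t_0+1,\infty)$. By Proposition \ref{prop:err}, $A_i=\chi a_i$ and $E_i=\chi e_i$ satisfy
\begin{equation}\label{eq:cut}
h\dot A_i+A_i=A_{i-1}-\ddot E_i+f_i,\qquad
\cP_iE_i=\delta_i\dot A_{i-1}+h\dot{\bar\tau}_i\dot A_i-\chi d_i+r_i.
\end{equation}
Here $f_i=h\dot\chi a_i+2\dot\chi\dot e_i+\ddot\chi e_i$. The term $r_i$ is a combination of $e_i,\dot e_i,\ddot e_i,a_i,a_{i-1}$ whose coefficients are bounded and contain a derivative of $\chi$. Thus
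\begin{equation}\label{eq:fr}
|f_i|+|r_i|\le C(|x_i|+|x_{i-1}|)\,\mathbf 1_{[t_0,t_0+1]}.
\end{equation}
For a family $E=(E_k)$, put $(\Sigma_mE)_i=\sum_{k=2}^i\Gamma^{i-k+1}E_k^{(m)}$. Solving the first recursion in \eqref{eq:cut} gives
\begin{equation}\label{eq:rep}
A_i=\Gamma^{i-1}A_1+(\Sigma_0f)_i-(\Sigma_2E)_i,\qquad
\dot A_i=\underbrace{\Gamma^{i-1}\dot A_1+(\Sigma_1f)_i}_{=:\Phi_i}-(\Sigma_3E)_i.
\end{equation}

\emph{Step 2: small gain.} On a finite time horizon, consider three norms of a family $Y=(Y_i)$:
\[
\|Y\|_{\rm a}=\sup_{i,t}\frac{|Y_i(t)|}{\rho_i(t)},\qquad
\|Y\|_{\rm b}=\max_i i^{1/2}\|Y_i\|_p,\qquad
\|Y\|_{\rm c}=\sup_{i,t}|Y_i(t)|,
\]
with essential suprema in time. Splitting at the midpoint shows that
\begin{equation}\label{eq:conv}
\sum_{k=1}^i\frac{k^{-1/2}}{(i-k+1)^{3/2}}\le Ci^{-1/2},\qquad
\int_0^t\frac{(1+t-s)^{-1/2}}{(1+s)^{3/2}}\,ds\le C(1+t)^{-1/2}.
\end{equation}
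It also shows that both left sides are at most $C$ if the exponent $3/2$ is replaced by $1$.

Let $Z_i=[E_i]$, and apply \eqref{eq:parts} to each term of $\Sigma_mE$. For the weight $k^{-1/2}$ and for the constant weight, integrate in time first and use the third bound in \eqref{eq:ker}. For the weight $(1+t)^{-1/2}$, sum over the vehicles first and use the second bound. This gives
\begin{equation}\label{eq:sums}
\|\Sigma_3E\|\le C\|Z\|\ \text{ in all three norms},\qquad
|(\Sigma_2E)_i(t)|\le C\|Z\|_{\rm a},\qquad \|(\Sigma_2E)_i\|_p\le C\|Z\|_{\rm b}.
\end{equation}
Convolution with $e^{-\gamma t}$ and the shift $i\mapsto i-1$ are bounded in all three norms. So \eqref{eq:slow}, \eqref{eq:cut}, \eqref{eq:rep} and \eqref{eq:sums} imply
\[
\|Z\|\le C\big(\epsilon\|\dot A\|+\|r\|+\|d\|\big),\qquad \|\dot A\|\le\|\Phi\|+C\|Z\|,
\]
where $C$ does not depend on $\epsilon$, $t_0$ or the horizon. Both left sides are finite, since the signals are continuous. Fix $\epsilon$ with $C^2\epsilon\le1/2$. From now on $t_0$ depends only on the data, and
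\begin{equation}\label{eq:gain}
\|Z\|+\|\dot A\|\le C\big(\|\Phi\|+\|r\|+\|d\|\big).
\end{equation}
We may now let the horizon tend to infinity.

\emph{Step 3: boundedness.} The leader is a cascade of two scalar filters whose kernels are at most $Ce^{-c(t-s)}$, so $|x_1(t)|\le CB$. The system \eqref{eq:loop} has bounded coefficients and couples only consecutive vehicles. Gronwall's inequality for $\max_i|x_i|$ therefore gives $|x_i|\le CB$ on $[0,t_0+1]$. By Lemma \ref{lem:ker} and \eqref{eq:fr},
\[
|\Gamma^{i-1}\dot A_1|\le CBi^{-1/2},\qquad |(\Sigma_1f)_i(t)|+|r_i(t)|\le CB(1+t)^{-1/2},\qquad |(\Sigma_0f)_i|\le CB.
\]
Hence $\|Z\|_{\rm a}+\|\dot A\|_{\rm a}\le CB$ by \eqref{eq:gain}, and $|A_i|\le CB$ by \eqref{eq:rep} and \eqref{eq:sums}. The identities $u_i=a_i+\bar\tau_i\dot a_i$ and $\nu_i=\dot e_i+ha_i$ now give $|x_i(t)|\le CB$ for all $t$.

\emph{Step 4: convergence.} Let $\beta_i(t)=\rho_i(t)b_i(t)e^{-ct/M^2}$, with $b_i$ and $c$ from Proposition \ref{prop:cons} and $c$ reduced so that $c\le\gamma/2$. For either choice of $b_i$ and $0\le s\le t$,
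\[
\beta_i(t)\ge(1+t)^{-3/2}e^{-\gamma t/2},\qquad \beta_i(t-s)\le(1+s)^{3/2}e^{\gamma s/2}\beta_i(t).
\]
The first inequality gives $|e_i|+|r_i|\le CB\beta_i$ on $[0,t_0+1]$. With \eqref{eq:cut}, \eqref{eq:local} and $|\dot A_i|\le CB\rho_i$, it follows that $|\cP_iE_i|\le CB\beta_i$. The second inequality and \eqref{eq:slow} then give $Z_i\le CB\beta_i$. This proves (i). On the path graph, a minimum is at most the geometric mean, so $b_i(t)\le i^{1/2}(1+t)^{-3/4}$. Hence $\rho_ib_i\le(1+t)^{-3/4}+(1+t)^{-1}$, which proves (ii).

\emph{Step 5: $L_p$ bounds and errors.} For (iii), let $U=\|u_r\|_p$. Then $\|x_1\|_p\le CU$, and Gronwall's inequality for $\max_i2^i|x_i|$ gives $|x_i|\le C2^{-i}U$ on $[0,t_0+1]$. By Lemma \ref{lem:ker} and \eqref{eq:fr}, $\|\Phi\|_{\rm b}+\|r\|_{\rm b}\le CU$ and $\|(\Sigma_0f)_i\|_p\le CU$. So \eqref{eq:gain} bounds $e_i$ and $\dot a_i$ as claimed. Then \eqref{eq:rep} and \eqref{eq:sums} give $\|A_i\|_p\le CU$, and the other components follow as in Step 3.

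For (iv), linearity lets us take zero initial state and $u_r=0$. Then $x_1=0$ and $|x_i|\le C\|d\|_{\rm c}$ on $[0,t_0+1]$. Thus $\|\Phi\|_{\rm c}+\|r\|_{\rm c}\le C\|d\|_{\rm c}$, and \eqref{eq:gain} completes the proof.
\end{proof}

\begin{remark}[Relation to the original theorem]
A fixed connected graph satisfies Assumption \ref{as:graph} with $R=M$. Assumption \ref{as:gain} was used only to ensure \eqref{eq:box} for $t\ge t_0$. For a fixed platoon this holds anyway after a time depending on $M$, because the consensus variables tend to their averages. The proof therefore contains \cite[Theorem 1]{liu} and extends it to every bounded leader input.
\end{remark}

\begin{remark}[Notion of string stability]
Parts (i) and (iii) give string stability in the sense of bounds independent of $M$, as in \cite{ploeg}. They do not assert a gain of at most one between each pair of vehicles. That stricter property is obtained in Sec.~\ref{sec:design} with a modified input.
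\end{remark}

\section{Limits of self-organization and a resilient design}\label{sec:limits}

\subsection{Sharpness of the convergence rate}

The exponent $3/4$ in Theorem \ref{thm:main} comes from the vehicles with index of order $\sqrt t$. They see a mismatch of order $t^{-1/2}$ and a jerk of order $t^{-1/4}$. Both can occur together.

\begin{theorem}\label{thm:lower}
Consider the path graph with any $h>0$, $\Lambda>1$ and consensus gains. There are $C,c>0$ such that, for all $M\ge C$ and $t_*\ge C$, some platoon satisfying Assumptions \ref{as:veh} and \ref{as:gain} and some input with $\|u_r\|_\infty\le1$ give, from zero initial state,
\[
\max_i|e_i(t_*)|\ge c\,t_*^{-3/4}e^{-Ct_*/M^2}.
\]
The platoon and the input may depend on $M$ and $t_*$.
\end{theorem}

\begin{proof}
Let $n=M/\lceil M/\sqrt{t_*}\,\rceil$. Then $n\le\min\{M,\sqrt{t_*}\}$ and $1/n\le1/M+1/\sqrt{t_*}$, so $n$ is as large as we need. For a small $\epsilon>0$ take
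\[
\tau_k=1+\epsilon\cos\big(\pi(k-\tfrac12)/n\big),\qquad K_{p_k}=1/\tau_k,\qquad K_{d_k}=2.
\]
Both assumptions hold. The constants below do not depend on $\epsilon$. Since $M/n$ is an integer, the cosine is an eigenvector of the path Laplacian. So $\bar\tau_k(t)-1=(\tau_k-1)e^{-\lambda t}$, where $\lambda=2\mu_\tau(1-\cos(\pi/n))\le Cn^{-2}$. For all $k$, and for $i=\lfloor n/2\rfloor+1$,
\[
|\delta_k(t)|+n|\dot{\bar\tau}_k(t)|\le C\epsilon n^{-1}e^{-\lambda t},\qquad \delta_i(t)=\delta_i(0)e^{-\lambda t},\qquad |\delta_i(0)|\ge c\epsilon/n.
\]

Apply the complex input $u_r=e^{\jj\omega t}$ with $\omega=n^{-1/2}$. By Theorem \ref{thm:main}(iii) and boundedness of $x_1$, we have $|\dot a_k|\le Ck^{-1/2}$. For small $\epsilon$, Lemma \ref{lem:slow} applies with $t_0=0$. With \eqref{eq:e} it yields
\begin{equation}\label{eq:small}
[e_k](t)+|\dddot e_k(t)|\le C\epsilon n^{-1}k^{-1/2}e^{-\lambda t}.
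\end{equation}
Let $a^0$ solve $\dot a^0+a^0=u_1$ with $a^0(0)=0$. Since $\dot a_1+a_1=u_1+(1-\bar\tau_1)\dot a_1$, we have $|a_1-a^0|\le C\epsilon$. The initial state is zero, so \eqref{eq:rep} holds without cutoff. Lemma \ref{lem:ker}, \eqref{eq:sums} and \eqref{eq:small} give
\[
\dot a_{i-1}=\Gamma^{i-2}\dot a_1-(\Sigma_3e)_{i-1}=\Gamma^{i-2}\dot a^0+O(\epsilon n^{-1/2}).
\]
The main term is the response to $u_r$ of $H(s)=s(1+s)^{-1}(1+hs)^{-(i-1)}$. Because $i\le n$, we have $|H(\jj\omega)|\ge cn^{-1/2}$. For $b=\frac12\min\{1,1/h\}$, the impulse response of $H$ multiplied by $e^{bt}$ has $L_1$ norm at most $3\cdot2^{i-1}$. So the main term equals $H(\jj\omega)e^{\jj\omega t}+O(2^ne^{-bt})$.

The coefficients of $\cP_i$ differ by $O(\epsilon)$ from those of the Hurwitz polynomial $p_0(s)=s^3+s^2+2s+1$. By \eqref{eq:e} and \eqref{eq:small},
\[
p_0\Big(\frac d{dt}\Big)e_i=\delta_i(0)H(\jj\omega)e^{(\jj\omega-\lambda)t}+O\big(\epsilon(\epsilon+n^{-1})n^{-3/2}e^{-\lambda t}\big)+O(\epsilon2^ne^{-bt}).
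\]
Solving from zero initial data, for large $n$,
\[
e_i(t)=\frac{\delta_i(0)H(\jj\omega)}{p_0(\jj\omega-\lambda)}e^{(\jj\omega-\lambda)t}+O\big(\epsilon(\epsilon+n^{-1})n^{-3/2}e^{-\lambda t}\big)+O(\epsilon2^ne^{-ct}).
\]
The first term has modulus at least $c\epsilon n^{-3/2}e^{-\lambda t}$. At $t=t_*\ge n^2$ it exceeds twice the other terms, if $\epsilon$ is a small constant and $n$ is large. Moreover $n^{-3/2}\ge t_*^{-3/4}$ and $\lambda t_*\le C(1+t_*/M^2)$. One of the real inputs $\cos\omega t$ and $\sin\omega t$ produces at least half of this error.
\end{proof}

\subsection{Failure of string stability}

Neither Assumption \ref{as:gain} nor the hop bound in Assumption \ref{as:graph} can be dropped. The following platoons satisfy all the hypotheses of \cite[Theorem 1]{liu}.

\begin{proposition}\label{prop:fail}
Fix $h$ and the consensus gains. In each case below there are $\Lambda,c>0$ and, for all large $M$, a platoon satisfying Assumption \ref{as:veh} with $B\le1$ and the stated growth.
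\begin{itemize}
\item[(a)] If $\mu_p\ne\mu_d$, then on the path graph $\sup_t|x_2(t)|\ge e^{cM^2}$.
\item[(b)] On the connected graph with links $\{k,k+2\}$, $1\le k\le M-2$, and $\{M-1,M\}$, we have $\sup_{i,t}|a_i(t)|\ge e^{cM}$. This includes the case $\mu_p=\mu_d$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Take $\tau_k=1$, $K_{p_k}=1+\sigma\cos(\pi(k-\frac12)/M)$ and $K_{d_k}=K_{p_k}+\zeta$. Here $\zeta>0$ and $|\sigma|$ are small constants, and $\sigma$ has the sign of $\mu_d-\mu_p$. By \eqref{eq:e}, $\cP_2e_2=0$. With $\lambda=2-2\cos(\pi/M)$,
\[
\bar K_{d_2}-\bar K_{p_2}=\zeta-|\sigma|\cos\big(\tfrac{3\pi}{2M}\big)\,\big|e^{-\mu_d\lambda t}-e^{-\mu_p\lambda t}\big|.
\]
The polynomial $s^3+s^2+\bar K_{d_2}s+\bar K_{p_2}$ has simple roots $s_1,\bar s_1,s_3$ near $\jj,-\jj,-1$. Vieta's formulas give $\bar K_{d_2}-\bar K_{p_2}=-2|s_1+s_3|^2\operatorname{Re}s_1$. Hence $\int_0^{1/\lambda}\operatorname{Re}s_1\,dt\ge c/\lambda$ if $\zeta/|\sigma|$ is small enough.

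The coefficients vary at speed $O(\lambda)$. So the modal coordinates $z_1\in\mathbb C$, $z_3\in\mathbb R$ of $(e_2,\dot e_2,\ddot e_2)$ obey $\dot z_k=s_kz_k+O(\lambda)(|z_1|+|z_3|)$. Since $s_3-\operatorname{Re}s_1\le-1/2$, the cone $|z_3|\le|z_1|$ is invariant for large $M$. In this cone, $\frac d{dt}\log|z_1|\ge\operatorname{Re}s_1-C\lambda$. Thus $|z_1|$ grows by a factor at least $e^{cM^2}$ on $[0,1/\lambda]$.

Take $u_r=0$, $x_1(0)=0$ and $a_2(0)=0$. Then $(e_2,\dot e_2,\ddot e_2)=(e_2,\nu_2,-hu_2)$ at $t=0$, so we can start in the cone with $|x_2(0)|=1$ and $|z_1(0)|\ge c$. The claim follows from $|z_1|\le C|x_2|$.

(b) Take $(\tau_k,K_{p_k},K_{d_k})=(1,1,1+\zeta)$ for odd $k$ and $(2,1,3)$ for even $k$. Let $u_r=1$ and start from zero. First freeze the consensus variables at their initial values. By Proposition \ref{prop:err}, the transfer function from $a_{i-1}$ to $a_i$ is
\[
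\frac1{1+hs}\cdot\frac{\tau_{i-1}s^3+s^2+K_{d_i}s+K_{p_i}}{\tau_is^3+s^2+K_{d_i}s+K_{p_i}}.
\]
The product $G$ of two consecutive factors has $|G(\jj)|=2(1-\zeta)/(\zeta(1+h^2))$. Fix small $\zeta,b>0$ with $|G(b+\jj)|>1$. The Laplace transform of $a_1$ does not vanish at $b+\jj$, so
\[
\int_0^\infty e^{-bt}|a_{2k+1}(t)|\,dt\ge c\,|G(b+\jj)|^k.
\]
Each factor is stable, so $|a_{2k+1}|\le C^{k+1}$. For a large constant $N$, the part $t>Nk$ of the integral is therefore at most $1$. Hence $\sup_{t\le Nk}|a_{2k+1}(t)|\ge e^{ck}$ for large $k$.

Now restore consensus, with Laplacian $L$. Each initial vector $y(0)$ is constant on both parity classes, so $Ly(0)$ is supported on $\{M-1,M\}$. Thus $(L^ry(0))_i=0$ for $i\le M/2$ and $1\le r\le M/4$. For these $i$,
\[
|y_i(t)-y_i(0)|\le C\sum_{r>M/4}(Ct)^r/r!\le Ce^{C't-M/4}.
\]
By Gronwall's inequality, the states of these vehicles differ from the frozen ones by at most $Ce^{C''t-M/4}$. Take $k=\lfloor\epsilon M\rfloor$ with a small constant $\epsilon$. Then $2k+1\le M/2$, and the difference is bounded on $[0,Nk]$.
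\end{proof}

\subsection{Resilient design against slow or incomplete agreement}\label{sec:design}

Identity \eqref{eq:e} also shows how to remove the slow decay of Theorem \ref{thm:lower} and the growth in Proposition \ref{prop:fail}(b). Following the decoupling idea of \cite{lefeber,wijnbergen}, use $d_i$ as an additional input:
\begin{equation}\label{eq:ff}
d_i=\delta_i\,\frac{u_{i-1}-a_{i-1}}{\bar\tau_{i-1}}+h\dot{\bar\tau}_i\,\frac{u_i-a_i}{\bar\tau_i}.
\end{equation}
The predecessor must now transmit $a_{i-1}$ and $\bar\tau_{i-1}$ along with $u_{i-1}$. No signal is differentiated, since \eqref{eq:cons} supplies $\dot{\bar\tau}_i$. The consensus dynamics are unchanged.

\begin{proposition}
Let Assumptions \ref{as:veh} and \ref{as:gain} hold. Suppose that either Assumption \ref{as:graph} holds, or the weights are constant with $\sum_lw_{kl}\le R$, in which case the graph may be directed or disconnected. With \eqref{eq:ff}, for every locally integrable leader input,
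\[
|e_i(t)|\le Ce^{-ct}\big(|x_i(0)|+|x_{i-1}(0)|\big),\qquad i\in S_M.
\]
From zero initial state, $e_i\equiv0$ and $\|a_i\|_p\le\|a_{i-1}\|_p$ for $1\le p\le\infty$.
\end{proposition}
\begin{proof}
By \eqref{eq:e}, $\cP_ie_i=0$. Moreover $\dot\theta_i\to0$ uniformly in $i$ and $M$. Under Assumption \ref{as:graph} this is Proposition \ref{prop:cons}. For constant weights with Laplacian $L$, the matrix $I-L/R$ is stochastic and $y(t)=\sum_n\Pi_n(\mu Rt)(I-L/R)^ny(0)$. So $|\dot\theta_i|\le C(1+t)^{-1/2}$ by \eqref{eq:ker}.

Lemma \ref{lem:slow} therefore applies from a time $t_0$ that depends only on the data, and Gronwall's inequality covers $[0,t_0]$. From zero initial state $e_i\equiv0$. Then \eqref{eq:a} gives $a_i=\Gamma a_{i-1}$, and $g_1$ has $L_1$ norm one.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

A self-organizing platoon does not have to reach its group model in order to be string stable. With a preserved stability margin and locally connected undirected links of bounded range, agreement between neighbors gives bounds independent of the platoon length. On the path graph, the worst-case spacing error decays as $t^{-3/4}$ up to times of order $M^2$, and exponentially afterwards.

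The results concern the linear model without saturation or delay, and the constants have not been optimized. Open questions include the best exponent $\alpha$ under switching, length-independent bounds under the acceleration limits of \cite{liu}, and the extension to engine constants that are estimated online \cite{wen}.

\end{document}
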